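# A Converse Mirroring Theorem and its application to Provable Unsupervised Hierarchical Pattern Classification

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Mirroring Theorem of Deepthi and Eswaran asserts that some tree of autoencoders classifies hierarchical data, but gives no reason why an autoencoder trained without labels should be such a one. We prove a converse. Let the data be generated by a generic deep network with logistic, tanh, SiLU, Mish or sine units. Consider any decoder of no greater depth, with arbitrary widths and weights, which reconstructs the data from a code narrower than the generator's hidden and output layers. Then**

**(i) On each analytic branch of the code, the true latent variable is an affine function of the code. No prior, independence or side information is needed, and both size conditions are sharp.**

**(ii) If the code has the latent dimension, a decoder with p parameters which reconstructs p + 1 random samples equals the generator, up to an affine change of input.**

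**Thus reconstruction alone determines the representation. We deduce that a version of the Tandem Algorithm recovers separated classes and sub-classes from every sufficiently accurate, bounded set of trained networks. The proof interleaves the layers of the two networks and applies Ax's theorem on the transcendence of exponentials.**

## I. INTRODUCTION

Deepthi and Eswaran [1] classify unlabelled patterns by a tree whose nodes each train an autoencoder and then cluster its codes. They call the autoencoder a Mirroring Neural Network (MNN), and the procedure the Tandem Algorithm. Their Mirroring Theorem is an existence statement: its proof trains the networks on the classifying map, which the algorithm never sees. To justify the algorithm one must show that *every* network which mirrors the data has found the right features.

For linear networks this is classical [2]. For nonlinear networks much is known about the existence of mirrors [3], but uniqueness meets an evident obstacle. Any bijection of the code space can be undone by an unrestricted decoder, and even independence of the latent coordinates does not remove this freedom [4], [5]. Positive results therefore use auxiliary observations [6], a Gaussian mixture prior with a piecewise affine decoder [7], sparsity [8], or, for approximate recovery, bi-Lipschitz control of the decoder [9]. The closest results known to us that leave the latent distribution free are those of Lyu and Fu [10] and Cui and Xu [11]. Both concern a single coordinatewise nonlinearity. For deep tanh networks, Fefferman [12] and Vlačić and Bölcskei [13] recover the weights from the input-output map, whereas here the inputs are the unknowns.

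Our main contribution is to show that the obstacle disappears when the data come from a generic smooth network and the decoder is no deeper than it needs to be. An arbitrarily small piece of the data manifold then determines the latent coordinates up to an affine map. To our knowledge this is the first such theorem for deep networks with these activations. It allows decoders of any width, and codes of more than the latent dimension.

An MNN consists of a converging part (the encoder), which produces a code $h$, and a diverging part (the decoder) $g$. It mirrors $x$ if $g(h)=x$. We assume no particular form for the encoder. The idea of the proof is that every unit of the generator introduces a new transcendental function. The decoder must either reproduce this function with its own units, in the right order, or spend a coordinate of the code on it. We keep this account by means of Ax's theorem [14] and the "predimension" used in the model theory of exponentiation [15].

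Section II proves the theorem. Section III passes to finite samples and to hierarchical classification. Section IV shows by examples that the hypotheses are needed, and Section V discusses the scope of the results.

## II. CONVERSE MIRRORING THEOREM

Call an activation $\sigma:\mathbb R\to\mathbb R$ *admissible* if
$$\sigma(a)=\Phi(a,e^{\lambda a}),$$
where $\lambda\in\mathbb C\setminus\{0\}$ and $\Phi(a,E)$ is a complex rational function whose denominator does not vanish at $(a,e^{\lambda a})$ for real $a$. Call it *exponential* if, in addition,
$$\rho(a)=e^{\lambda a}\,\frac{\partial\Phi}{\partial E}(a,e^{\lambda a})$$
is not identically zero. The logistic function, tanh, SiLU, Mish and sine are exponential. Polynomials are admissible.

A *generator* $f:\mathbb R^m\to\mathbb R^n$ has one exponential activation and $L\ge1$ hidden layers:
$$u^0=y,\qquad a^l=W_lu^{l-1}+b_l,\qquad u^l=\sigma(a^l),\qquad f(y)=a^{L+1}.$$
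Its widths are $n_0=m,n_1,\dots,n_L,n_{L+1}=n$, and we always assume
$$w:=\min(n_1,\dots,n_{L+1})>m.$$

A *decoder* $g:\mathbb R^k\to\mathbb R^n$ has $L'\ge0$ hidden layers of any finite widths. Each unit may have its own admissible activation. Each pre-activation, and each output, may be any real affine function of the input and of the units in all earlier layers.

Put $D_0=I_m$, and let $D_l(y)$ be the diagonal matrix with entries $\rho(a^l_v(y))$. The generator is *generic* if it has the following property.

**(G)** Let $0\le l\le L$. Let $P$ be a rational $n_l\times\alpha$ matrix of rank $\alpha$, and $Q$ a rational $\beta\times n_{l+1}$ matrix of rank $\beta$. Then $QW_{l+1}D_l(y)P$ has rank $\min(\alpha,\beta)$ for some $y\in\mathbb R^m$.

**Lemma 1.** *Lebesgue-almost every choice of weights and biases is generic.*

**Proof:** Fix $l,P,Q$. If $l\ge1$, take $W_l=0$ and all entries of $b_l$ equal to a number at which $\rho\ne0$. Then $D_l$ is a nonzero scalar matrix, as it also is for $l=0$. The map $W\mapsto QWP$ is onto the real $\beta\times\alpha$ matrices, so some $W_{l+1}$ gives full rank. Hence some maximal minor, evaluated at $y=0$, is a nonzero analytic function of the parameters, and its zero set is null. There are countably many triples $l,P,Q$. QED.

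**Statement of the Theorem (Theorem 1):**

*Let $f$ be a generic generator and $g$ any decoder with $k<w$ inputs. Suppose that*
$$g(h(y))=f(y)\qquad(y\in\Omega),$$
*where $\Omega\subset\mathbb R^m$ is nonempty, open and connected, and $h:\Omega\to\mathbb R^k$ is real analytic. Then $k\ge m$ and $\Delta:=L'-L\ge0$. Moreover:*

*(i) On $\Omega$, the variable $y$ is an affine function of $h(y)$ and the units in the first $\Delta$ hidden layers of $g$. In particular, if $L'=L$, then $y=T(h(y))$ for an affine map $T$.*

*(ii) If $k=m$, every pre-activation in hidden layer $l$ of $f$ is, on $\Omega$, an affine function of the pre-activations in the first $l+\Delta$ layers of $g$.*

*(iii) If $k=m$ and $L'=L$, then $T$ is invertible and $g=f\circ T$ on all of $\mathbb R^m$.*

Section III will obtain analytic maps $h$ from arbitrary codes. The proof uses one deep result.

**Ax's theorem** [14, Theorem 3]. *Let $v_1,\dots,v_d$ be holomorphic on a polydisc in $\mathbb C^m$ and linearly independent over $\mathbb Q$ modulo constants. Then*
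$$\operatorname{td}\mathbb C(v_1,\dots,v_d,e^{v_1},\dots,e^{v_d})\ \ge\ d+\operatorname{rank}(\partial v_i/\partial y_j).$$

Here td is transcendence degree over $\mathbb C$, and the rank is taken over the field of meromorphic functions. We also use a standard fact: if $K'/K$ is a finitely generated extension in characteristic zero, its transcendence degree is the $K'$-dimension of the space of derivations of $K'$ that vanish on $K$.

**Proof:**

*Step 1: the fields.* Evaluate the units of $g$ at $h(y)$, so that all units of both networks are functions of $y$. They extend holomorphically, with nonvanishing denominators, to a small polydisc around a point of $\Omega$. All fields below consist of meromorphic functions on this polydisc.

The *exponent* of a hidden unit is its pre-activation multiplied by the constant $\lambda$ of its activation. Let $V_l$ be $\mathbb C$ plus the $\mathbb Q$-span of the exponents in the first $l$ layers of $f$. Define $V'_i$ in the same way for $g$, with $V'_i=\mathbb C$ for $i\le0$. For such spaces, $\dim V$ means $\dim_{\mathbb Q}(V/\mathbb C)$. For $0\le l\le L$ and $i\le L'$ put
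$$B_i=\mathbb C(h,\ e^v:v\in V'_i),\qquad K_{l,i}=\mathbb C(y,\ h,\ e^v:v\in V_l+V'_i),$$
$$\delta(l,i)=\operatorname{td}K_{l,i}-\dim(V_l+V'_i).$$

Each unit is a rational function of its pre-activation and the exponential of its exponent. Induction over the layers therefore gives
$$a^1,\dots,a^{l+1}\in K_{l,i},\qquad V'_{i+1}\subset B_i\ \ (i<L'),\qquad f=g(h)\in B_{L'},\tag{1}$$
where membership of a vector means membership of its entries.

If $V_l+V'_i$ is enlarged by $d$ dimensions, the new field is algebraic over the old field with $d$ exponentials adjoined. Hence
$$\delta(l,i+1)\le\delta(l,i).\tag{2}$$

By (1), $K_{L,L'}$ contains the space $V_L+V'_{L'}$ as well as its exponentials. This space contains the entries of $\lambda(W_1y+b_1)$, and $W_1$ has rank $m$ by (G). Ax's theorem, applied to a basis modulo constants, gives
$$\delta(L,L')\ge m.\tag{3}$$

*Step 2: matched exponents.* We do not yet assume $\Delta\ge0$. For $1\le l\le L$ consider the rational subspace
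$$\{q\in\mathbb Q^{n_l}:\ \lambda\,q\cdot a^l\in V_{l-1}+V'_{l+\Delta}\}.$$
Let $d_l$ be its dimension, and $Q_l$ an integer matrix whose rows are a basis of it. Set $d_0=0$, $d_{L+1}=n$, $Q_{L+1}=I_n$, and
$$c_l=\min(n_l-d_l,\ d_{l+1})\qquad(0\le l\le L).$$
Our aim is the inequality
$$c_0+c_1+\dots+c_L\le k.\tag{4}$$

*Step 3: the input layer.* We have $\operatorname{td}B_\Delta\le k+\dim V'_\Delta$. The entries of $\lambda Q_1W_1y$ lie in $V'_{1+\Delta}\subset B_\Delta$, and $Q_1W_1$ has rank $c_0$ by (G). So adjoining $y$ to $B_\Delta$ raises the transcendence degree by at most $m-c_0$, and
$$\delta(0,\Delta)\le k+m-c_0.\tag{5}$$

*Step 4: a hidden layer.* We claim that for $1\le l\le L$,
$$\delta(l,l+\Delta)\le\delta(l-1,l+\Delta)-c_l.\tag{6}$$
Write $K=K_{l-1,l+\Delta}$, $E_v=e^{\lambda a^l_v}$ and $K'=K(E_1,\dots,E_{n_l})$. The field $K_{l,l+\Delta}$ is algebraic over $K'$. By the definition of $d_l$, the dimension term in $\delta$ increases by exactly $n_l-d_l$. It thus suffices to show that $K'/K$ has transcendence degree at most $n_l-d_l-c_l$.

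Let $\partial$ be a derivation of $K'$ vanishing on $K$. It is determined by the vector $\tau$ with entries $\tau_v=\partial E_v/E_v$. We find two sets of linear constraints on $\tau$.

First, for each row $q$ of $Q_l$ the monomial $\prod_vE_v^{q_v}=e^{\lambda q\cdot a^l}$ lies in $K$. Hence $Q_l\tau=0$. So $\tau=P\tau'$, where the $n_l-d_l$ columns of the rational matrix $P$ are a basis of $\ker Q_l$.

Secondly, $Q_{l+1}a^{l+1}\in K$. For $l<L$ this holds because the entries of $\lambda Q_{l+1}a^{l+1}$ lie in $V_l+V'_{l+1+\Delta}$, which is contained in $K$ by (1). For $l=L$ it is the last assertion of (1). Since $a^l\in K$, the chain rule gives $\partial u^l_v=\partial\,\Phi(a^l_v,E_v)=\rho(a^l_v)\tau_v$. Therefore
$$0=\partial(Q_{l+1}a^{l+1})=Q_{l+1}W_{l+1}D_lP\,\tau'.$$

By (G) this matrix has rank $c_l$ over $K'$, because a nonzero analytic minor on $\mathbb R^m$ cannot vanish identically on the polydisc. The derivations thus form a space of dimension at most $n_l-d_l-c_l$, which proves (6).

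Starting from (5) and applying (2) and (6) alternately, we obtain $\delta(L,L')\le k+m-\sum_lc_l$. Together with (3), this is (4).

*Step 5: the narrow code.* Suppose that $c_l=d_{l+1}$ for some $l$, and take the largest such $l$. If $l=L$, then $c_L=n>k$. If $l<L$, then $c_{l+1}=n_{l+1}-d_{l+1}$, so $c_l+c_{l+1}=n_{l+1}>k$. Both cases contradict (4). Hence $c_l=n_l-d_l<d_{l+1}$ for every $l$. It follows that
$$d_1>m,\qquad m+\sum_{l=1}^L(n_l-d_l)\le k.\tag{7}$$

In particular $k\ge m$, and $Q_1W_1$ has rank $m$. So every coordinate of $y$ is a complex linear combination of elements of $V'_{1+\Delta}$. If $\Delta<0$ these elements are constants, which is impossible. For $\Delta\ge0$ they are complex affine combinations of $h$ and the units in the first $\Delta$ layers of $g$. Taking real parts at real points, and continuing analytically through $\Omega$, proves (i).

If $k=m$, then (7) forces $d_l=n_l$ for $1\le l\le L$. Thus $V_l\subset V_{l-1}+V'_{l+\Delta}$, and by induction $V_l\subset V'_{l+\Delta}$. This gives (ii) in the same way.

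If also $L'=L$, the affine map $T:\mathbb R^m\to\mathbb R^m$ has the open set $\Omega$ in its image, so it is invertible. The analytic maps $g$ and $f\circ T$ agree on $T^{-1}\Omega$, hence everywhere. QED.

## III. UNSUPERVISED HIERARCHICAL PATTERN RECOGNITION

A learning machine sees finitely many samples, assigns codes to them in an uncontrolled way, and stops at a positive error. The next theorem addresses these three points. Its parameter count follows an idea of Sontag [16].

**Theorem 2.** *Fix a generic generator $f$ and a decoder architecture (wiring and activations) with $k<w$ inputs and parameters $\theta\in\mathbb R^p$. For almost every $(y_1,\dots,y_N)\in\mathbb R^{mN}$, with $x_s=f(y_s)$, the following hold simultaneously for all $\theta$ and all codes $h_1,\dots,h_N$.*

*(i) Call sample $s$ mirrored if $g_\theta(h_s)=x_s$. For all but at most $p$ mirrored samples there is an analytic map $h$ near $y_s$ with $h(y_s)=h_s$ and $g_\theta\circ h=f$.*

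*(ii) Let $k=m$ and $L'\le L$. If more than $p$ samples are mirrored, then $g_\theta=f\circ T$ for an invertible affine $T$. If $f$ is also injective, then $y_s=T(h_s)$ for every mirrored sample.*

*(iii) For every $R$ there are $\varepsilon_0,C,\gamma>0$, depending on the sample and the architecture, with this property. Suppose all entries of $\theta$ and of the codes are bounded by $R$, and $\max_s\|g_\theta(h_s)-x_s\|=\varepsilon\le\varepsilon_0$. Then within distance $C\varepsilon^\gamma$ there are parameters and codes, also bounded by $R$, which mirror all samples exactly.*

**Proof:** We first note that a real analytic set is a countable union of analytic submanifolds, on each of which a given analytic map has constant rank. Indeed, on a connected analytic manifold the zero set of a nonzero analytic function $\phi$ is covered, in charts, by the countably many hypersurfaces $\{\partial^\alpha\phi=0,\ d\partial^\alpha\phi\ne0\}$. Apply this to the defining equations and to the locus where the rank drops, and use induction on the dimension.

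For (i), it suffices to show that any $p+1$ mirrored samples include one with the stated property. There are finitely many subsets of samples, so we may take $N=p+1$. Decompose
$$\{(\theta,y_1,\dots,y_N,h_1,\dots,h_N):\ g_\theta(h_s)=f(y_s)\text{ for all }s\}$$
into countably many analytic manifolds on which the projection to $\theta$ has constant rank. Let $\pi$ be the projection to $(y_1,\dots,y_N)$. By Sard's theorem, almost every sample is a regular value of $\pi$ on every one of these manifolds.

Take a point over such a sample, lying on the manifold $M$. Let $M'\subset M$ be the level set of $\theta$ through that point. It is an analytic submanifold of codimension at most $p$. So the image of its tangent space under $d\pi$ has codimension at most $p$ in $\mathbb R^{mN}$.

If this image projected onto none of the $N$ factors $\mathbb R^m$, it would lie in a product of $N$ hyperplanes, which has codimension $p+1$. Hence some $y_s:M'\to\mathbb R^m$ is a submersion at our point. The component $h_s$ of a local analytic section through the point is the required map $h$.

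Part (ii) follows from (i) and Theorem 1.

For (iii), let $\phi=\sum_s\|g_\theta(h_s)-x_s\|^2$ on the compact box defined by $R$, and let $Z$ be its zero set there. If $Z$ is empty, the claim is vacuous for small $\varepsilon_0$. Otherwise we use the Łojasiewicz inequality [17, §6]: for $\phi$ analytic near a compact box, $\operatorname{dist}(\cdot,Z)$ is bounded on the box by a constant times a positive power of $|\phi|$. QED.

The sizes $m$ and $L$ need not be known. Consider all architectures with a given activation and fewer than $N$ parameters, and suppose that the generator's is among them. Of those that mirror all the samples, choose one with least $k$, and then with least $L'$. By Theorems 1 and 2, for almost every sample this choice has $k=m$ and $L'=L$.

**Corollary 1 (arbitrary priors).** *Let $f$ be generic and let the random vector $y$ have a density. Let $g$ be a decoder with $k=m$ and $L'\le L$, and let $h$ have any distribution. Suppose that $f(y)+\nu\zeta$ and $g(h)+\nu'\zeta$ have the same law, where $\zeta$ is independent standard Gaussian noise and $\nu,\nu'\ge0$. Then $\nu=\nu'$, and $g=f\circ T$ for an invertible affine $T$.*

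**Proof:** If $\nu\ne\nu'$, characteristic functions show that one of the laws of $f(y)$ and $g(h)$ is a Gaussian convolution of the other. This is impossible, since both are carried by null subsets of $\mathbb R^n$. So $\nu=\nu'$, and these two laws coincide. The set of $y$ with $f(y)\in g(\mathbb R^m)$ therefore has positive measure. Choose from it $p+1$ points for which Theorem 2 holds. QED.

**Corollary 2 (weights from outputs alone).** *In Theorem 2(ii), let $f$ and $g_\theta$ be tanh networks of the same layered architecture, and write $T(h)=Ah+c$. Then the parameters of $g_\theta$ are those of $f\circ T$, up to permutations and sign changes of hidden units. In particular, the first layer of $g_\theta$ satisfies*
$$W_1'=\Pi W_1A,\qquad b_1'=\Pi(W_1c+b_1)\tag{8}$$
*for a signed permutation matrix $\Pi$.*

**Proof:** Call a layered tanh network reduced if every hidden unit has a nonzero incoming and a nonzero outgoing weight, and no two units in a layer have equal or opposite vectors of incoming weights and bias. Vlačić and Bölcskei [13] prove that reduced tanh networks computing the same function differ only by permutations and sign changes.

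By (G), the matrices of $f$ have no zero entry and no two equal or opposite rows. So $f\circ T$ is reduced. If $g_\theta$ were not reduced, deleting and merging units would give a reduced network for the same function with fewer units, contrary to [13]. QED.

We now turn to the hierarchy $X$, $Y$, $Z$ of [1]. Let $f:\mathbb R^m\to\mathbb R^n$ and $f_1,\dots,f_j:\mathbb R^r\to\mathbb R^m$ be generic injective tanh generators, where the $f_i$ share one architecture. Injectivity is automatic for diverging (nondecreasing) widths, since every weight matrix then has full column rank.

The samples fall into $j$ classes, each having $t$ sub-classes. A sample $s$ of class $i$ is produced as
$$y_s=f_i(z_s)+\xi_s,\qquad x_s=f(y_s),$$
where $\xi_s$ is a small perturbation. Only the $x_s$ are observed.

Latent coordinates are determined only up to affine maps, so we must specify a metric. In the latent space of a generator we use $\|W_1(y-y')\|$, where $W_1$ is its first matrix. If $W_1$ has independent standard Gaussian entries and $n_1$ is large, this is nearly a multiple of Euclidean distance. A partition is *separated* if every distance within a part is less than half of every distance between parts.

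The following is the algorithm of [1], with a specified metric and choice of seeds, and with the tolerance imposed on every sample.

**The Tandem Algorithm with decoder features:**

1. At the present node, train an MNN whose decoder has the generator architecture for that level. Keep parameters and codes bounded by $R$. Stop when every input is reconstructed within $\varepsilon_1$ (Level I) or $\varepsilon_2$ (Level II).
2. Form the features $W_1'h_s$, where $W_1'$ is the first matrix of the trained decoder.
3. Take any feature as the first seed. Repeatedly add a feature farthest from the existing seeds [18], until there are $j$ seeds (Level I) or $t$ seeds (Level II).
4. Run Forgy's iteration: assign each feature to its nearest centre, replace centres by centroids, and repeat until nothing changes.
5. At Level I, pass the codes of each cluster to a child node, and run steps 1–4 there.

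**Theorem 3.** *Suppose there are more samples than parameters of $f$, and more samples in class $i$ than parameters of $f_i$. Consider latent samples $(z_s)$ for which the classes are separated on the points $f_i(z_s)$, and the sub-classes of each class are separated on the points $z_s$.*

*For almost every such $(z_s)$ and every $R$ there is $\varepsilon_2>0$ with the following property. For almost every $(\xi_s)$ with $\|\xi_s\|\le\varepsilon_2$, there is $\varepsilon_1>0$ such that every run which completes step 1 at each node returns exactly the true classes and sub-classes.*

For large $R$ the tolerances can be met: take the true generators as decoders and $y_s$, $z_s$ as codes.

**Proof:** First, steps 3 and 4 recover any separated partition. Let $D$ be the largest diameter of a part. Points of a part containing a seed are within $D$ of a seed, while all other points are farther than $2D$ from every seed. So each part receives one seed, and the first assignment is correct. Each centroid is then within $D$ of all points of its own part, and hence farther than $D$ from every other point. The assignment does not change.

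Next, consider an exact mirror to which Theorem 2(ii) applies. By (8) it satisfies
$$\|W_1'(h_s-h_{s'})\|=\|W_1(y_s-y_{s'})\|.\tag{9}$$
As $W_1$ is injective, (8) also bounds $\|A\|$ and $\|c\|$ for such Level I mirrors by a constant $\kappa$ depending only on $R$ and $f$.

Let $g'$ be a Level II decoder bounded by $R$. For any $T$ obeying the bound $\kappa$, the decoder $T\circ g'$ has the same architecture and the same first matrix as $g'$. It is bounded by some $R'\ge R$ that depends only on $R$, $\kappa$ and the architecture.

Apply Theorem 2 to $f_i$, the points $z_s$ of class $i$, and the bound $R'$. Separation is an open condition, and feature distances are uniformly continuous on the box. By Theorem 2(iii) and the analogue of (9), there is $\eta>0$ such that any decoder and codes bounded by $R'$ which reconstruct the points $f_i(z_s)$ within $\eta$ have features separated by sub-class. Take one $\eta$ for all $i$. Choose $\varepsilon_2\le\eta/(\kappa+2)$, small enough that the classes remain separated on the points $y_s$.

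For almost every $(\xi_s)$, Theorem 2 applies to $f$ and $(y_s)$. By Theorem 2(iii) and (9), we can choose $\varepsilon_1$ so that every accepted Level I network has two properties. Its features are separated by class. Also, its codes satisfy $\kappa\|h_s-h_s^*\|\le\varepsilon_2$, where the $h_s^*$ are the codes of an exact mirror bounded by $R$, with $T(h^*_s)=y_s$.

Level I thus returns the classes. If the child node of class $i$ accepts $g'$ with codes $h_s'$, then
$$\|T(g'(h_s'))-f_i(z_s)\|\le\kappa\|g'(h_s')-h_s\|+\kappa\|h_s-h_s^*\|+\|\xi_s\|\le(\kappa+2)\varepsilon_2\le\eta.$$
Hence the features of $T\circ g'$, which are those of $g'$, are separated by sub-class. Level II returns the sub-classes. QED.

## IV. DEMONSTRATION AND RESULTS

The following examples, which can be checked by hand, show the role of each hypothesis. In the first three the activation is tanh.

**Example 1 (one layer too many).** Let $m=1$, and take the separated classes $\{0,\ 0.1\}$ and $\{0.9,\ 0.9999\}$. The decoder $g(h)=f(\tanh h)$ has one extra layer, consisting of one unit, and it mirrors $f(y)$ for all $|y|<1$. The four codes are approximately $0,\ 0.10,\ 1.47,\ 4.95$. Steps 3 and 4 put the first three in one cluster. A perfect mirror has produced the wrong classes.

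**Example 2 (too wide a code).** Suppose $k\ge n_l$ for a hidden layer $l$. Use $u^l$, padded with zeros, as the code, and the later layers of $f$ as the decoder. If $k\ge n$, use $f(y)$ itself. These mirrors have fewer than $L$ hidden layers. Their codes are bounded analytic functions on $\mathbb R^m$, so $y$ is not an affine function of the code on any open set. The condition $k<w$ is therefore sharp for every architecture.

**Example 3 (special weights).** If $L\ge2$ and $W_2$ has rank $m$, then $a^2$ is an affine function of $m$ linear combinations of $u^1$. These form a bounded code of size $m$, from which $L-1$ hidden layers mirror the data. So genericity cannot be omitted.

**Example 4 (ReLU).** If $\Omega$ lies in one linear region of a ReLU generator, then $f|_\Omega$ is affine. One hidden ReLU layer can undo any coordinatewise piecewise linear change of the code with finitely many pieces. Theorem 1 thus fails for ReLU.

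TABLE I. MIRRORS OF A GENERIC GENERATOR ON AN ANALYTIC BRANCH

| Code size | Decoder depth | Result |
|---|---|---|
| $k<m$ | any | no mirror exists |
| $m\le k<w$ | $L'<L$ | no mirror exists, at any width |
| $m\le k<w$ | $L'=L$ | $y$ is affine in the code |
| $m\le k<w$ | $L'>L$ | $y$ is affine in the code and the first $L'-L$ layers |
| $k\ge w$ | $L'\le L$ | the conclusions can fail |

## V. SIGNIFICANCE OF OUR WORK & CONCLUSIONS

The method of [1] rests on the expectation that mirroring extracts the right features by itself. We have proved this for data produced by generic deep networks with exponential activations. Among all mirrors, those with the narrowest code and then the shallowest decoder recover the generator up to an affine change of input, however wide their hidden layers are. For an injective generator, any two such mirrors have affinely related codes. Every affine-invariant clustering method then gives the same answer on the codes as on the unobserved latent variables.

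The results have three limits. First, the data must come from a network of the stated kind; unlike [7], we require generic weights and $n>m$. Second, the theorems describe every successful training run but do not show that gradient descent succeeds. Third, the tolerances in Theorems 2 and 3 are not explicit, and we need more samples than decoder parameters, a condition which the experiment in [1] does not meet. Explicit tolerances and an efficient training procedure remain open.
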